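# Myopic Dynamics with Heterogeneous Traffic: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network formation game of Àlvarez and Fernàndez, in which nodes with arbitrary traffic demands sign contracts in pairs and cancel them individually. Links have positive cost, every node gives priority to reaching its traffic partners, and the contracting function is anti-symmetric and affine. Àlvarez and Fernàndez state that the myopic dynamics of this game converges to a pairwise Nash equilibrium, in $O(e^n)$ expected rounds when the $n$ nodes are activated uniformly. We give a short, self-contained proof with the explicit bound $2e^n+2n^8$. It rests on linearity of expectation and on one observation: a link created between two traffic partners is never broken.

## 1 Introduction

When the links of a network are negotiated by its own nodes, one agreement can make another unprofitable, and it is not obvious that the negotiations ever end. Network formation games give this question a precise form.

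Games with unilateral link creation are studied in [4,6]. For links that need the consent of both ends, pairwise stability was introduced in [8], and the associated dynamics is studied in [7]. A model with routing costs, bilateral contracts and all-to-all traffic is defined in [2] (see also [3]). Àlvarez and Fernàndez [1] extend it to arbitrary traffic matrices.

In this paper we reprove their convergence theorem [1, Theorem 3]. The only earlier proof we know is the one in [1]. It attaches four parameters to each configuration, one of them a maximum over spanning forests. It follows these parameters through each kind of action and then combines several nested waiting times. The estimate it reaches is $O(n^2n^n/n!)$, that is, $O(n^{3/2}e^n)$.

Our first simplification concerns the measure of progress. A link created between traffic partners is a bridge and stays forever, so at most $n-1$ such links are created. This replaces the four-parameter degree and its monotonicity analysis.

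Our second simplification concerns the running time. We count the expected number $N_a$ of rounds in which the network is $a$ links short of connecting all partners. Under uniform activation,

$$N_1\le n(n-1),\qquad N_a\le \frac{n}{a+1}\,N_{a-1}\quad(a\ge2).$$

The sum of these numbers is bounded by an exponential series, which gives the stated $O(e^n)$ with no polynomial loss. The same computation covers every i.i.d. activation process with full support.

Several ingredients come from [1] and are proved again here: the parameter $a$ and its chance of decreasing, the fact that new links close no cycle, and the use of affinity in Lemma 3. The permanence of bridges is used in [1] for all-to-all traffic. Splitting a hitting time into the times spent at each level is a standard device (see e.g. [5]).

Section 2 recalls the game and Section 3 the notion of stability. Section 4 contains the convergence proof. The appendix checks that the limit is an equilibrium and recovers the polynomial bounds of [1] for complete and tree traffic patterns.

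## 2 The Formation Game

The players form a set $V$ of $n\ge2$ nodes, and node $i$ wishes to send $t_{ij}\ge0$ packets to $j$. Distinct nodes $i,j$ are *participants* of each other if $t_{ij}+t_{ji}>0$. These pairs are the edges of the traffic graph $G_T$.

A *topology* is an undirected graph $G$ on $V$. We write $C_i$ for the component of $i$, and $R(i;G)$ for the set of participants of $i$ in $C_i$. Two participants in different components are *separated*. Traffic inside a component is divided equally among shortest paths, and other traffic is not sent. The cost of node $i$ is

$$C(i;G)=\pi\,\delta(i;G)+c_i\,f(i;G)+D(i;G).$$

Here $\pi>0$ and $c_i\ge0$ are constants, $\delta(i;G)$ is the degree of $i$, $f(i;G)$ is the traffic through $i$, and $D(i;G)$ is a disconnection cost.

A *contracting function* $Q(i,j;G)$ gives the amount that $i$ pays to $j$ for a link negotiated in topology $G$. As in [1], it has two properties.

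**Property 1** (Anti-symmetry). $Q(i,j;G)=-Q(j,i;G)$.

**Property 2** (Affinity). If $j$ is a participant of $i$ and $k$ is not, then $|Q(i,j;G+ij)|>|Q(i,k;G+ik)|$.

A *configuration* $(G,\mathbf P)$ consists of a topology and, for each link $ij$, the net payment $p_{ij}=-p_{ji}$ set by $Q$ at its last negotiation. The payment is *outdated* if $p_{ij}\ne Q(i,j;G)$, and the configuration is *feasible* if no payment is outdated. In [1] a configuration also records which end requested each link. By anti-symmetry this record has no effect on the dynamics, so we omit it. The utility of $i$ is

$$U(i;G,\mathbf P)=-\sum_{j:\,ij\in G}p_{ij}-C(i;G).$$

The model has two assumptions.

**Assumption 1** (About disconnection). $D(i;G)$ depends on $G$ only through $R(i;G)$.

**Assumption 2** (About connection). For any two configurations, $R(i;G)\subsetneq R(i;G')$ implies $U(i;G,\mathbf P)<U(i;G',\mathbf P')$.

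We have stated Assumption 1 in the form in which [1] explains it and uses it, in part (c) of the proof of its Lemma 2.

We need two facts about routing.

**(R1)** *Adding a link $uv$ does not decrease the traffic through $u$.* Fix a source and a destination. Either all their shortest paths now use $uv$, or the old ones remain shortest and every additional one uses $uv$. In neither case does the share through $u$ fall.

**(R2)** *If $C_v=C_w\ne C_u$, then $f(u;G+uv)=f(u;G+uw)$.* With either link, all traffic between the two components goes through $u$, and no other route changes.

## 3 Pairwise Nash Stability

A new link $uv$ carries the payment $Q(u,v;G+uv)$. Adding or breaking links leaves the other payments unchanged.

**Definition 1.** A feasible configuration is a *pairwise Nash equilibrium* if no node gains by breaking a set of its links, and every new link that strictly benefits one end strictly harms the other.

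This is the notion of [1], with strategies that list exactly the existing contracts.

**Lemma 1.** *If adding a link $uv$ connects neither $u$ nor $v$ to a new participant, then it strictly decreases the sum of their utilities, whatever its payment.*

*Proof.* The payment cancels in the sum. The disconnection costs are unchanged by Assumption 1, the routing costs do not fall by (R1), and maintenance grows by $2\pi$. ∎

## 4 Myopic Dynamics

In each round one node is activated. Activations are independent and identically distributed, with full support. The active node $u$ can:

1. break one of its links;
2. update the payment of one of its links $uv$ to $Q(u,v;G)$;
3. propose a link to a non-neighbour $v$, who accepts if it gains and refuses if it loses (either convention may be used for indifference);
4. do nothing.

Among these fewer than $2n$ actions, $u$ takes one that maximizes its resulting utility, breaking ties uniformly at random.

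**Definition 2** (Convergence). The dynamics *converges uniformly* if for each $\epsilon>0$ there is a $K$ such that, with probability at least $1-\epsilon$, the configuration never changes after round $K$.

A configuration is a *sink* if no optimal action of any node changes it. Let $\tau$ be the number of rounds played before a sink is reached. The following fact from [1] is proved in the appendix.

**Proposition 1.** *Every sink is a pairwise Nash equilibrium.*

**Theorem 1.** *Let $\pi>0$, let Assumptions 1 and 2 hold, and let $Q$ be anti-symmetric and affine. Let $1/\lambda$ be the smallest activation probability of a node. For every traffic matrix and every initial configuration,*

$$\mathbb E[\tau]\le 2e^{\lambda}+2n^6\lambda^2 .$$

*Hence the dynamics converges uniformly for every activation process. Under uniform activation, the expected number of rounds is at most $2e^n+2n^8=O(e^n)$.*

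Call a link *direct* if its ends are participants of each other. The idea is to compare the number of rounds with the number of direct links created.

**Definition 3** (Deficit). A node is *unsatisfied* if it is separated from one of its participants. The *deficit* of $G$ is the number of components of $G$ minus the number of components of $G\cup G_T$.

The deficit, called $A_E$ in [1], is zero exactly when no node is unsatisfied. If it equals $a\ge1$, then at least $a+1$ components of $G$ take part in a merger when $G_T$ is added. Each of them contains an unsatisfied node, so **at least $a+1$ nodes are unsatisfied**.

**Lemma 2.**

*(i) Every created link is a bridge and lowers the deficit by exactly one.*

*(ii) An unsatisfied node, when activated, creates a link that connects it to a new participant.*

*(iii) At most $n-1$ rounds of any run create a direct link.*

*Proof.* (i) Neither end of a created link loses utility. By Lemma 1, the link joins the components of two separated participants. So $G$ loses one component and $G\cup G_T$ loses none.

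(ii) By Assumption 2, a separated participant would accept a link, and the active node prefers this to every action that brings it no new participant.

(iii) By (i) no cycle is ever created, so a created link remains a bridge as long as it exists. If it is direct, either end would lose a participant by breaking it. By Assumption 2 it is never broken. The created direct links are therefore distinct and form a forest. ∎

**Lemma 3.** *Let $u,v$ be separated participants with $Q(u,v;G+uv)\le0$. If creating a link $uw$ with $w\in C_v$ is optimal for $u$, then $uw$ is direct.*

*Proof.* By (R2) and Assumption 1, $C(u;G+uw)=C(u;G+uv)$. Since $v$ would accept a link, optimality gives

$$Q(u,w;G+uw)\le Q(u,v;G+uv)\le0 .$$

By affinity, $w$ is a participant of $u$. ∎

*Proof of Theorem 1.* Let $N_a$ be the expected number of rounds that start in a non-sink configuration of deficit $a$, so that $\mathbb E[\tau]=\sum_{a=0}^{n-1}N_a$. By Lemma 2(ii), a configuration of positive deficit is never a sink. We obtain each bound below by summing a one-round probability estimate over all rounds, which needs no prior finiteness assumption.

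*Deficit $1$.* Take separated participants $u,v$. By anti-symmetry we may name them so that $Q(u,v;G+uv)\le0$. If $u$ is activated, it creates a link and the deficit drops to zero. This link must end in $C_v$, so it is direct by Lemma 3. Thus a round at deficit $1$ creates a direct link with probability at least $1/\lambda$. By Lemma 2(iii),

$$N_1\le (n-1)\lambda .$$

*Deficit $a\ge2$.* An unsatisfied node is activated with probability at least $(a+1)/\lambda$, and then the next round starts at deficit $a-1$. Hence $\frac{a+1}{\lambda}N_a\le N_{a-1}$. Since $n\le\lambda$, we have $N_1\le\lambda^2$, and induction gives

$$N_a\le\frac{2\lambda^{a+1}}{(a+1)!}\quad(a\ge1),\qquad\text{so}\qquad \sum_{a\ge1}N_a\le 2e^{\lambda}.$$

*Deficit $0$.* Group the rounds that start at deficit $0$ into maximal blocks of consecutive rounds. Only a new link can lower the deficit, so by Lemma 2(i) each block either opens the run or follows a round at deficit $1$. The expected number of blocks is thus at most $1+N_1\le n\lambda$.

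No link is created in a block. With $m=\binom n2$, a block therefore contains at most $m$ breaks, and at most $m$ payment changes for each of its at most $m+1$ topologies. This makes at most $n^4$ changes per block. A round that starts outside a sink makes a change with probability at least $1/(2n\lambda)$. Therefore

$$N_0\le 2n\lambda\cdot n^4\cdot n\lambda=2n^6\lambda^2 .$$

Adding the bounds proves the estimate on $\mathbb E[\tau]$. Uniform convergence follows from $\Pr[\tau>K]\le\mathbb E[\tau]/K$, and uniform activation is the case $\lambda=n$. ∎

The same lemmas give the polynomial bounds of [1, Theorems 4 and 5]. The proof is in the appendix.

**Theorem 2.** *Under the hypotheses of Theorem 1, if activation is uniform and $G_T$ is complete or a forest, then $\mathbb E[\tau]=O(n^4\ln n)$.*

## References

1. Àlvarez, C., Fernàndez, A.: Network formation: heterogeneous traffic, bilateral contracting and myopic dynamics. arXiv:1203.5715 (2012)
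2. Arcaute, E., Johari, R., Mannor, S.: Network formation: bilateral contracting and myopic dynamics. IEEE Transactions on Automatic Control 54 (2009). Preliminary version in WINE 2007
3. Arcaute, E., Dyagilev, K., Johari, R., Mannor, S.: Dynamics in tree formation games. Games and Economic Behavior 79 (2013) 1–29
4. Bala, V., Goyal, S.: A noncooperative model of network formation. Econometrica 68 (2000) 1181–1229
5. Doerr, B., Kötzing, T.: Lower bounds from fitness levels made easy. arXiv:2104.03372 (2021)
6. Fabrikant, A., Luthra, A., Maneva, E., Papadimitriou, C.H., Shenker, S.: On a network creation game. In: PODC (2003) 347–351
7. Jackson, M.O., Watts, A.: The evolution of social and economic networks. Journal of Economic Theory 106 (2002) 265–295
8. Jackson, M.O., Wolinsky, A.: A strategic model of social and economic networks. Journal of Economic Theory 71 (1996) 44–74

## Appendix: Myopic Dynamics

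*Proof of Proposition 1.* In a sink no node has a strictly profitable action. Updating an outdated payment strictly benefits one end, so the configuration is feasible. By Assumption 2 no participants are separated. Lemma 1 then shows that a new link benefiting one end harms the other.

If a link $uv$ lay on a cycle, Lemma 1 applied to $G-uv$ would show that one end gains by breaking it. Hence $G$ is a forest.

Suppose now that $u$ breaks a set $S$ of its links. If it loses a participant, its utility falls. Otherwise its disconnection cost is unchanged, and the same holds when it breaks any single link of $S$. The changes in payments and maintenance are additive over $S$. In a forest nothing is rerouted, so a packet that $u$ stops carrying used some link of $S$, and is also dropped when that link alone is broken. The gain from breaking $S$ is therefore at most the sum of the gains from breaking its links individually, and none of these is positive. ∎

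*Proof of Theorem 2.* We claim that at every positive deficit there is a node all of whose optimal actions create direct links. For complete $G_T$ this is Lemma 2(ii).

For a forest we adapt the pointer argument of [1]. If the claim fails, each unsatisfied node $u$ has an optimal link that is not direct and ends in the component of a separated participant $s(u)$. By Lemma 3, $Q(u,s(u);G+u\,s(u))>0$. The node $s(u)$ is also unsatisfied, and anti-symmetry excludes $s(s(u))=u$. Iterating $s$ produces a cycle in $G_T$, a contradiction.

The claim and Lemma 2(iii) give $\sum_{a\ge1}N_a\le n(n-1)$. Links are created only at positive deficit, and every broken link was either created or present initially. So the run has $O(n^2)$ periods of constant topology in expectation.

Within a period, suppose that $j\ge1$ payments are outdated. At least $j/n$ nodes have a strictly profitable update, so the configuration changes within $n^2/j$ expected rounds. This change lowers $j$ or ends the period. If $j=0$ and the configuration is not a sink, the period ends within $2n^2$ expected rounds. Whatever the earlier history, a period thus contains at most

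$$2n^2+\sum_{j=1}^{n^2}\frac{n^2}{j}=O(n^2\ln n)$$

non-sink rounds in expectation. Summing over the periods proves the theorem. ∎
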